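\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[top=1.8cm, bottom=1.8cm, left=2.8cm, right=2.8cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SED}{\Phi^{k\text{-}\mathrm{SED}}}
\begin{document}
\title{Which Measures of Contribution Are Compatible with Efficiency?\\ A Converse to Young's Theorem for Transferable Utility Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Young's characterization of the Shapley value dispenses with linearity, but it presupposes that a player's contribution to a coalition is a difference of two worths. The $k$-SED values, which lie between the Shapley value and the Equal Division rule, also presuppose that egalitarianism gives way to marginalism at some coalition size $k$. In this paper we assume neither. At each size, a contribution may be any continuous function of the worths with and without the player that is strictly increasing and onto in the former. On the class of all $n$-player games, we determine all such measures for which an efficient value can pay each player according to her own contributions only. There must be a threshold size, below which worths are ignored. Above it, contributions must be ordinally equivalent to differences of rescaled worths, and successive scales must be related by polynomials whose degrees satisfy one explicit inequality. These conditions are also sufficient, and the symmetric value is then unique. If each measure vanishes either for null players or for nullifying players, then efficiency, symmetry and monotonicity in contributions give exactly the $k$-SED values.
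\end{abstract}

\section{Introduction}\label{sec:1}
A value for cooperative games with transferable utilities, or TU games, divides the worth of the grand coalition among the players. A natural demand is that each player's share should depend on her own contributions alone. Young~\cite{young} proved that the Shapley value~\cite{shapley} is the only efficient and symmetric value with this property, when the contribution of player $i$ to a coalition $S$ is $v(S)-v(S\setminus i)$. If her contribution is taken to be $v(S)$, one obtains the Equal Division rule instead~\cite{brink2007}. Choudhury, Borkotokey, Kumar and Sarangi~\cite{cbks} regard both as instances of a \textit{coalitional contribution}. They use the egalitarian notion in coalitions of size at most $k$ and the marginalist one in larger coalitions, and arrive at the $k$-SED value.

Characterizations of this kind, see also~\cite{casajus14,yokote17}, are valued because they derive linearity. Yet each of them starts from a linear measure of contribution that has been chosen in advance. This leaves two questions open. Why should productivity be measured by subtraction? And why should there be a single switch, from egalitarianism in small coalitions to marginalism in large ones? In~\cite{cbks} the switch is motivated by observations of small communities.

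We answer both questions by treating the measure of contribution as the unknown. The contribution of $i$ to a coalition $S$ of size $s$ is $c_s(v(S),v(S\setminus i))$. We assume only that $c_s(x,y)$ is continuous, and strictly increasing and onto in $x$. No regularity is imposed on the value. Our main result, Theorem~\ref{them:1}, lists all systems $(c_1,\dots,c_n)$ for which some efficient value on the class of all games pays each player according to her own contributions. Such a system has a threshold $k$, and the associated symmetric value ignores coalitions of size below $k$. For $s>k$, the index $c_s$ is ordinally equivalent to a difference $g_s(x)-f_{s-1}(y)$. The scale $f_s$, on which outsiders evaluate a coalition of size $s$, is a polynomial of some degree $d_s$ in the scale $g_s$ used by its members, and $f_n$ is money itself. Finally, the degrees satisfy
\begin{equation}\label{eq:intro}
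d_n+d_nd_{n-1}+\dots+d_nd_{n-1}\cdots d_{k+1}\;\le\; n-1 .
\end{equation}
Together with an egalitarian condition at size $k$, these requirements are also sufficient.

We draw three consequences. First, if every $c_s$ with $s\geq 2$ is strictly decreasing in $y$, then the only efficient and symmetric values that can arise are Shapley values of rescaled games (Corollary~\ref{cor:1}). This is a converse to Young's theorem. Second, suppose that contributions are egalitarian up to size $k<n$, and that above $k$ they are measured by one index with $c(x,x)=0$. Then efficiency forces this index to be equivalent to the marginal contribution if and only if $k\le 2n/3$. For larger $k$ there are new, nonlinear values (Theorem~\ref{them:2}). Third, if each index vanishes either for null or for nullifying players, then efficiency, symmetry and monotonicity characterize the family of $k$-SED values (Theorem~\ref{them:3}). These axioms mention neither linearity, nor differences of worths, nor a threshold.

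The paper is organized as follows. Section~\ref{sec:2} contains the preliminaries. In Section~\ref{sec:3} we introduce contribution systems and compute the only possible symmetric value of each. Section~\ref{sec:4} proves the classification and its consequences. Section~\ref{sec:5} relates them to existing solutions, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}
Fix a player set $N=\{1,\dots,n\}$ with $n\ge2$. A TU game is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $G(N)$ is the class of all such games. We write $s$ for the size of a coalition $S$, and omit the braces around singletons. A value is any function $\Phi:G(N)\to\R^n$. Players $i$ and $j$ are symmetric in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. Player $i$ is null if $v(S)=v(S\setminus i)$ for all $S\ni i$, and nullifying if $v(S)=0$ for all $S\ni i$.

\begin{enumerate}[\textbf{Axiom} 1.]
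\item Efficiency (Eff): $\sum_{i\in N}\Phi_i(v)=v(N)$ for all $v\in G(N)$.
\item Symmetry (Sym): $\Phi_i(v)=\Phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\end{enumerate}

A value is anonymous if it commutes with all permutations of the players. Anonymity implies Sym. For $k\in\{1,\dots,n\}$, the $k$-SED value of~\cite{cbks} is
\begin{equation}\label{eq:sed}
\SED_i(v)=\sum_{S\ni i,\ s=k}\frac{v(S)}{k\binom nk}+\sum_{S\ni i,\ s>k}\frac{v(S)-v(S\setminus i)}{s\binom ns}.
\end{equation}
Added over all players, the second sum telescopes to $v(N)$ minus the average worth of the coalitions of size $k$. Hence $\SED$ satisfies Eff, and it is clearly anonymous. It is the Shapley value $\Phi^{Sh}$ for $k=1$ and the Equal Division rule $\Phi^{ED}$ for $k=n$.

The dividends of a game $u$ are $\lambda_S(u)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}u(R)$. They add up to $u(N)$. For $i\in S$, the dividend $\lambda_S(u)$ is a linear combination of the marginal contributions of $i$.

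\section{Contribution systems and their values}\label{sec:3}
\begin{definition}\label{def:1}
An \textit{index} is a continuous function $c:\R^2\to\R$ such that $x\mapsto c(x,y)$ is an increasing bijection of $\R$ for every $y$. A \textit{contribution system} is a list $\mathbf c=(c_1,\dots,c_n)$ of indices with $c_1(x,y)=x$. The contribution of player $i$ to a coalition $S\ni i$ is
\[
c_i^v(S)=c_s\big(v(S),v(S\setminus i)\big).
\]
\end{definition}
Thus any change in what the others achieve without the player can be offset by exactly one change in what they achieve with her. The convention on $c_1$ loses nothing, because $v(\emptyset)=0$. We write $c\simeq c'$ if two indices order the points of $\R^2$ in the same way. The following axioms depend only on these orderings.

\begin{enumerate}[\textbf{Axiom} 1.]\setcounter{enumi}{2}
\item $\mathbf c$-Marginality ($\mathbf c$-M): if $c_i^v(S)=c_i^w(S)$ for all $S\ni i$, then $\Phi_i(v)=\Phi_i(w)$.
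\item $\mathbf c$-Monotonicity ($\mathbf c$-Mon): if $c_i^v(S)\ge c_i^w(S)$ for all $S\ni i$, then $\Phi_i(v)\ge\Phi_i(w)$.
\end{enumerate}
Clearly $\mathbf c$-Mon implies $\mathbf c$-M. Young's axioms are the case where $c_s(x,y)=x-y$ for all $s\ge 2$.

We now describe a procedure that computes the value. Let $X_s(z,y)$ be the unique $x$ with $c_s(x,y)=z$. The function $X_s$ is continuous, since the strict inequalities $c_s(x-\delta,y)<z<c_s(x+\delta,y)$ survive small changes of $(z,y)$.

A \textit{baseline} is a list $o=(o_0,\dots,o_n)$ of real numbers with $o_0=0$. Given a baseline, the \textit{reset} of $v$ by player $i$ is the game
\[
(r_iv)(S)=\begin{cases}o_s,& i\notin S,\\ X_s\big(c_i^v(S),o_{s-1}\big),& i\in S.\end{cases}
\]
Player $i$ has the same contributions in $r_iv$ as in $v$, and these contributions determine $r_iv$.

A \textit{sequence} always means a possibly empty sequence $\sigma=(i_1,\dots,i_m)$ of distinct players. We put $|\sigma|=m$ and $r_\sigma=r_{i_m}\circ\dots\circ r_{i_1}$. For an ordering $\pi$ of a nonempty coalition $M$ and $A\subseteq M$, let $r_{\pi,A}$ apply the resets of the members of $A$ in the order $\pi$. For $f:\R\to\R$ define
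\begin{equation}\label{eq:E}
E_M^f(v)=\sum_{\sigma\text{ in }M}\frac{(-1)^{|\sigma|}}{|\sigma|!}f\big((r_\sigma v)(M)\big)
=\frac1{|M|!}\sum_\pi\sum_{A\subseteq M}(-1)^{|A|}f\big((r_{\pi,A}v)(M)\big).
\end{equation}
The two expressions agree because each $\sigma$ is a subsequence of $|M|!/|\sigma|!$ orderings. The number $E_M^f(v)$ depends only on the worths of the subsets of $M$, and it is zero if $f$ is constant.

The next proposition adapts the induction of Young~\cite{young}.

\begin{proposition}\label{prop:1}
Let $\mathbf c$ be a contribution system and fix any baseline. Some value satisfies Eff and $\mathbf c$-M if and only if $E_N^{\id}(v)=0$ for all $v$. In that case exactly one value satisfies Eff, Sym and $\mathbf c$-M, namely
\begin{equation}\label{eq:value}
\Phi^{\mathbf c}_i(v)=\sum_{\sigma\text{ starting with }i}\frac{(-1)^{|\sigma|-1}}{|\sigma|!}\,(r_\sigma v)(N).
\end{equation}
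\end{proposition}
\begin{proof}
The value (\ref{eq:value}) is anonymous. It satisfies $\mathbf c$-M, because $\Phi_i^{\mathbf c}(v)$ depends only on $r_iv$. Its payoffs add up to $v(N)-E_N^{\id}(v)$. Moreover, if a value satisfies Eff and $\mathbf c$-M, then its average over all permutations of the players satisfies Eff, Sym and $\mathbf c$-M. It therefore suffices to show that a value $\Phi$ with these three properties equals $\Phi^{\mathbf c}$.

Let $G_A$ be the set of games $w$ with $w(S)=o_s$ whenever $S\not\supseteq A$. The members of $A$ are symmetric in each such game, and $r_j$ maps $G_A$ into $G_{A\cup j}$. Hence the players of $\sigma=(i_1,\dots,i_m)$, $m\ge1$, receive a common payoff $a_\sigma$ in $r_\sigma v$. By $\mathbf c$-M, a player $j$ outside $\sigma$ receives $a_{\sigma j}$ in that game, where $\sigma j$ is $\sigma$ followed by $j$. By Eff,
\[
m\,a_\sigma+\sum_{j\notin\sigma}a_{\sigma j}=(r_\sigma v)(N).
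\]
Multiply by $(-1)^{m-1}/m!$ and add over all $\sigma$ starting with $i$. The left side telescopes to $a_{(i)}=\Phi_i(v)$.
\end{proof}

\section{Characterization}\label{sec:4}
By Proposition~\ref{prop:1}, uniqueness holds for every contribution system, and the real question is existence. We first describe the systems that will occur.

\begin{definition}\label{def:2}
A \textit{polynomial representation} of $\mathbf c$ with \textit{threshold} $k\in\{1,\dots,n\}$ consists of continuous nonconstant functions $f_k,\dots,f_n:\R\to\R$ with $f_n=\id$, increasing homeomorphisms $g_{k+1},\dots,g_n$ of $\R$, and polynomials $q_{k+1},\dots,q_n$, all vanishing at $0$, such that:
\begin{itemize}
\item[(P1)] for every $s>k$, we have $f_s=q_s\circ g_s$ and $c_s(x,y)\simeq g_s(x)-f_{s-1}(y)$;
\item[(P2)] $c_k(x,y)=c_k(x',y')$ implies $f_k(x)=f_k(x')$.
\end{itemize}
Let $d_s=\deg q_s\ge1$, $D_k=0$ and $D_s=d_s(1+D_{s-1})$ for $s>k$. The \textit{weight} of the representation is $D_n$, which is the left side of (\ref{eq:intro}).
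\end{definition}

Condition (P1) is marginalism in rescaled worths. Condition (P2) is egalitarianism at size $k$: every member's contribution reveals the whole rescaled worth of the coalition, whatever the others achieve without her.

\begin{theorem}\label{them:1}
For a contribution system $\mathbf c$, the following statements are equivalent:
\begin{enumerate}[~~(1)]
\item Some value on $G(N)$ satisfies Eff and $\mathbf c$-M.
\item Exactly one value on $G(N)$ satisfies Eff, Sym and $\mathbf c$-M.
\item The system $\mathbf c$ has a polynomial representation of weight at most $n-1$.
\end{enumerate}
When they hold, every polynomial representation of $\mathbf c$ has weight at most $n-1$, and the value $\Phi^{\mathbf c}$ does not depend on the worths of coalitions smaller than its threshold.
\end{theorem}

For example, let $n\geq3$, $c_n=\sqrt[3]{x}-y^2$, $c_{n-1}=x-y$, and $c_s=x$ for $s\le n-2$. This system has a representation with $k=n-2$, $d_n=3$ and $d_{n-1}=2$. Its weight is $9$, so it is compatible with efficiency exactly when $n\ge10$.

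The proof of Theorem~\ref{them:1} occupies the next three subsections.

\subsection{A rigidity lemma}
The changes of $v(S)$ that offset given changes of $v(S\setminus i)$ form a family of homeomorphisms of the line. The main difficulty is to show that they commute. For $T:\R\to\R$, define linear operators on functions by $\tau_TF=F\circ T$ and $\Delta_T=\tau_T-1$.

\begin{lemma}\label{lemma:1}
Let $\mathcal T$ be a set of increasing homeomorphisms of $\R$, let $f:\R\to\R$ be continuous, and let $h\geq 1$ be an integer. Suppose that
\begin{enumerate}[~~(i)]
\item $(\Delta_U+\lambda\Delta_T)^hf=0$ for all $U,T\in\mathcal T$ and $\lambda\in\R$;
\item there are $U_j\in\mathcal T$ with $f\circ U_j\ne f$ that converge to $\id$ locally uniformly.
\end{enumerate}
Then there are an increasing homeomorphism $g$ of $\R$ and a nonconstant polynomial $p$ such that $f=p\circ g$, and $g\circ T\circ g^{-1}$ is a translation for every $T\in\mathcal T$.
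\end{lemma}

\begin{proof}
Taking $\lambda=0$ in (i) shows that, for all $T\in\mathcal T$ and $x\in\R$,
\begin{equation}\label{eq:orbit}
m\mapsto f(T^mx)\ \text{ is a polynomial of degree less than $h$ on }\mathbb Z.
\end{equation}
Every orbit of $T$ is monotone. If $T$ has a fixed point, every orbit converges in one of the two time directions, so the polynomial in (\ref{eq:orbit}) is constant and $f\circ T=f$. Hence no $U_j$ has a fixed point. Passing to a subsequence, and conjugating by $x\mapsto -x$ if necessary, we may assume $U_j(x)>x$ for all $j$ and $x$.

\smallskip
\noindent\textbf{Step 1: construction of $g$ and $p$.}
By (ii), $f$ is not constant. Choose $x_0<x_1$ with $f(x_0)\ne f(x_1)$, and let $m_j$ be the least $m$ with $U_j^mx_0\ge x_1$. Then $m_j\to\infty$ and $U_j^{m_j}x_0\to x_1$. Let $g_j$ be the increasing homeomorphism with $g_j(U_j^mx_0)=m/m_j$ for $m\in\mathbb Z$ that is affine between consecutive points of this orbit. By (\ref{eq:orbit}), there is a polynomial $P_j$ of degree less than $h$ such that $f=P_j\circ g_j$ on the orbit.

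The numbers $P_j(m/m_j)$, $0\le m\le m_j$, are uniformly bounded. By interpolation at $h$ well separated points, the coefficients of $P_j$ are bounded too. Along a subsequence, $P_j$ converges to a polynomial $p$, and $p(0)=f(x_0)\ne f(x_1)=p(1)$. In particular, $P_j$ is nonconstant for large $j$.

Let $K\ni x_0$ be a compact interval. Choose an integer $L>0$ with $|p(\pm L)|>\max_K|f|$. Since $f(g_j^{-1}(\pm L))=P_j(\pm L)$, we have $g_j(K)\subseteq[-L,L]$ for large $j$. Each $x\in K$ has an orbit point in $(x,U_jx]$, where $g_j$ differs from $g_j(x)$ by at most $1/m_j$. It follows that $p\circ g_j\to f$ uniformly on $K$. By Helly's selection theorem, along a further subsequence $g_j$ converges pointwise to a nondecreasing $g:\R\to\R$. Thus $f=p\circ g$.

We check that $g$ is a homeomorphism. If $g(x-)<t<g(x+)$, then $g_j^{-1}(t)\to x$ and so $p(t)=f(x)$. A jump of $g$ would therefore make $p$ constant. If $g$ were constant on an interval, so would be $f$. For large $j$ that interval contains $h$ orbit points, and $P_j$ would be constant. Finally, $f$ is unbounded on both half-lines because some $P_j$ is nonconstant, so $g$ is onto.

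By monotonicity, $g_j\to g$ and $g_j^{-1}\to g^{-1}$ locally uniformly. Also $|g_j(U_j^lx)-g_j(x)-l/m_j|\le 1/m_j$ for all $x$ and $l$. Hence
\begin{equation}\label{eq:flow}
g(U_j^lx)-g(x)-l/m_j\to0,\quad\text{uniformly for bounded $x$ and $l/m_j$.}
\end{equation}
From now on we use $g$ as the coordinate on $\R$, so that $g=\id$ and $f=p$. Fix $T\in\mathcal T$, and put $e(x)=T(x)-x$ and $d=\deg p$. We must show that $e$ is constant.

\smallskip
\noindent\textbf{Step 2: an integral identity.}
By (i) and the binomial theorem, $(\tau_U+\lambda\Delta_T)^mf=\sum_{l<h}\binom ml(\Delta_U+\lambda\Delta_T)^lf$ for $m\ge0$. Comparing the coefficients of $\lambda$ at a point $a$, we see that
\[
\sum_{l=0}^{m-1}\Big[p\big(U^{m-1-l}\,T\,U^la\big)-p\big(U^{m-1}a\big)\Big]
\]
is a polynomial in $m\geq0$ of degree less than $h$. Take $U=U_j$ and $m=\lfloor m_j(x-a)\rfloor$ with $x\ge a$, and divide by $m_j$. By (\ref{eq:flow}), these sums converge to $\int_a^x[p(x+e(u))-p(x)]\,du$. As the degrees are bounded, this limit is a polynomial in $x$ on $[a,\infty)$. The integral of the same function from $0$ to $a$ is also a polynomial in $x$. Since $a$ is arbitrary,
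\begin{equation}\label{eq:Q}
Q(x)=\int_0^x\big[p(x+e(u))-p(x)\big]\,du\quad\text{is a polynomial on }\R.
\end{equation}

\smallskip
\noindent\textbf{Step 3: $e$ has the same nonzero limit at both ends.}
If $T$ has a fixed point, then $p\circ T=p$. Every orbit is then finite and monotone, so $T=\id$. We may thus assume that $e$ never vanishes. The points $y_m=T^m(0)$ then run from one end of $\R$ to the other, and $p(y_m)=P(m)$ for a polynomial $P$ of some degree $d'\ge1$. Hence $|y_m|$ has exact order $|m|^{d'/d}$. The mean value theorem, applied to $p(y_{m+2})-p(y_m)=O(|m|^{d'-1})$, gives $y_{m+2}-y_m=O(|y_m|^{1-d/d'})$. For $x$ between $y_m$ and $y_{m+1}$ we have $|e(x)|\le|y_{m+2}-y_m|$. Therefore
\begin{equation}\label{eq:beta}
e(x)=O(|x|^\beta)\ \text{ as }|x|\to\infty,\quad\text{for some }\beta\in[0,1).
\end{equation}
If $d=1$, then $e$ is a polynomial by (\ref{eq:Q}), hence constant by (\ref{eq:beta}). So let $d\ge2$.

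For a real number $t$, put $\varepsilon=e-t$ and $I_r(x)=\int_0^x\varepsilon(u)^r\,du$. By Taylor's formula and (\ref{eq:Q}),
\begin{equation}\label{eq:taylor}
\sum_{r=1}^d\frac{p^{(r)}(x+t)}{r!}\,I_r(x)=Q(x)-x\big(p(x+t)-p(x)\big).
\end{equation}
For large $|x|$, divide by $p'(x+t)$ and then differentiate. This gives
\begin{equation}\label{eq:boot}
I_1=R-\sum_{r=2}^dR_rI_r,\qquad \varepsilon=R'-\sum_{r=2}^d\big(R_r'I_r+R_r\varepsilon^r\big),
\end{equation}
where $R$ and $R_r$ are rational functions depending on $t$, with $R_r=O(|x|^{1-r})$ and $R_r'=O(|x|^{-r})$. Note that if the derivative of a rational function is $o(|x|)$ at infinity, then it equals a constant plus $O(x^{-2})$.

First take $t=0$. By (\ref{eq:beta}), the last sum in (\ref{eq:boot}) is $O(|x|^{2\beta-1})$. Hence $R'=t_0+O(x^{-2})$ for some constant $t_0$, and $e=t_0+O(|x|^{2\beta-1})$. We may therefore replace $\beta$ by $\max(0,2\beta-1)$. After finitely many repetitions $\beta=0$, and then $e=t_0+O(1/|x|)$.

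From now on take $t=t_0$. The functions $I_r$ with $r\ge2$ are now bounded, so the last sum in (\ref{eq:boot}) is $O(x^{-2})$. Thus $R'\to0$, whence $R'=O(x^{-2})$ and $\varepsilon=O(x^{-2})$. The rational function $R$ has the same finite limit at $\pm\infty$. By the first equation in (\ref{eq:boot}), so has $I_1$, which means that $\int_\R\varepsilon=0$. Since $e$ has constant sign, we conclude that $t\ne0$.

\smallskip
\noindent\textbf{Step 4: $\varepsilon$ has the same asymptotic expansion at both ends.}
Fix one end of the line. Suppose that at this end $\varepsilon$ equals a polynomial in $1/x$ plus $O(|x|^{-l})$. We know this for $l=2$. Since $\varepsilon=O(x^{-2})$, each $\varepsilon^r$ with $r\ge2$ then equals a polynomial in $1/x$ without terms of order below four, plus $O(|x|^{-l-2})$. So $I_r$ is a polynomial in $1/x$ plus $O(|x|^{-l-1})$. By (\ref{eq:boot}), the supposition holds with $l+3$ in place of $l$. Thus $\varepsilon$ has a full asymptotic expansion in powers of $1/x$ at each end.

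We compare the two expansions along the orbit $(y_m)$. Since $y_m/m\to t\ne0$ as $m\to\pm\infty$, the polynomial $P$ has degree $d$. With $\mu=1/m$, the number $w=y_m/m$ solves $\mu^dp(w/\mu)=\mu^dP(1/\mu)$. This is a polynomial equation in $(w,\mu)$. At $\mu=0$ it reduces to $w^d=t^d$, of which $t$ is a simple root. By the implicit function theorem, there is one function $W$, analytic at $0$ with $W(0)=t$, such that $y_m=mW(1/m)$ for all large $|m|$ of either sign.

It follows that $\varepsilon(y_m)=y_{m+1}-y_m-t$ is an analytic function of $\mu$ near $0$. Also $1/y_m=\mu/W(\mu)$ has an analytic inverse near $0$. Hence $\varepsilon(y_m)=H(1/y_m)$ for all large $|m|$, with $H$ analytic at $0$. Both expansions of $\varepsilon$ must be the Taylor series of $H$.

\smallskip
\noindent\textbf{Step 5: conclusion.}
Put $J_r^\pm=\int_0^{\pm\infty}\varepsilon(u)^r\,du$ for $1\le r\le d$. By Step 4, the expansion of $I_r$ at $\pm\infty$ is $J_r^\pm$ plus a formal series in $1/x$ that does not depend on the sign. Insert the two expansions into (\ref{eq:taylor}) and subtract the resulting identities of formal series. The right side of (\ref{eq:taylor}) is one polynomial on all of $\R$, so
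\[
\sum_{r=1}^d\frac{p^{(r)}(x+t)}{r!}\,\big(J_r^+-J_r^-\big)=0.
\]
The derivatives of $p$ have distinct degrees, so $J_r^+=J_r^-$ for every $r$. For $r=2$ this says that $\int_\R\varepsilon^2=0$. Hence $e$ is the constant $t$.
\end{proof}

\subsection{The polynomial scales}
\begin{proposition}\label{prop:2}
If some value satisfies Eff and $\mathbf c$-M, then $\mathbf c$ has a polynomial representation.
\end{proposition}
\begin{proof}
We construct the representation from size $n$ downwards. Suppose that we have a continuous nonconstant function $f_s$ with $f_s(0)=0$ such that
\begin{equation}\label{eq:H}
\sum_{|M|=s}E_M^{f_s}(v)=0\quad\text{for every baseline and every }v\in G(N).
\end{equation}
By Proposition~\ref{prop:1}, this holds for $s=n$ and $f_n=\id$. Let
\[
Y=\big\{y\in\R: f_s(X_s(z,y))=f_s(X_s(z,0))\text{ for all }z\big\}.
\]
If $Y=\R$, then (P2) holds with $k=s$ and we stop. This is always the case when $s=1$.

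Otherwise $s\ge2$, and $Y$ is a nonempty closed proper subset of $\R$. Choose $b\in Y$ and $b_j\notin Y$ with $b_j\to b$. Define increasing homeomorphisms $T_y(x)=X_s(c_s(x,y),b)$. Then $T_{b_j}\to T_b=\id$ locally uniformly, and $f_s\circ T_{b_j}\ne f_s$. So the family $\{T_y\}$ satisfies condition (ii) of Lemma~\ref{lemma:1}.

To verify condition (i), fix $M$ of size $s$. The worth $v(M)$ enters only one term of (\ref{eq:H}). Therefore, for every baseline,
\begin{equation}\label{eq:indep}
E_M^{f_s}(v)\ \text{ does not depend on }v(M).
\end{equation}
Take a baseline with $o_{s-1}=b$. Let $v(M)=x$ and $v(M\setminus i)=a_i$ for $i\in M$, and give all other coalitions their baseline worths. Among the subsets of $M$, the reset $r_i$ applies $T_{a_i}$ to the worth of $M$, sets the worth of $M\setminus i$ to $b$, and changes nothing else. By (\ref{eq:E}),
\[
E_M^{f_s}(v)=\frac{(-1)^s}{s!}\sum_{(i_1,\dots,i_s)}\big(\Delta_{T_{a_{i_1}}}\cdots\Delta_{T_{a_{i_s}}}f_s\big)(x),
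\]
where the sum runs over the orderings of $M$. By (\ref{eq:indep}), this is constant in $x$ for every choice of the $a_i$. For $Z=\Delta_{T_y}+\lambda\Delta_{T_{y'}}$, the operator $Z^s$ is a linear combination of such symmetrized products. So $Z^sf_s$ is constant and $Z^{s+1}f_s=0$.

Lemma~\ref{lemma:1} now gives an increasing homeomorphism $g_s$, a polynomial $q_s$ and a function $f_{s-1}$ with
\[
f_s=q_s\circ g_s,\qquad g_s(T_yx)=g_s(x)-f_{s-1}(y)+f_{s-1}(b).
\]
We may normalize $g_s(0)=f_{s-1}(0)=0$, and then $q_s(0)=0$. The function $f_{s-1}$ is continuous, and it is nonconstant because $T_{b_j}\ne\id$. As $c_s(x,y)=c_s(T_yx,b)$, condition (P1) holds at size $s$.

It remains to prove (\ref{eq:H}) for $s-1$. Take any baseline, any $v$ and any $M$ of size $s$. For $\sigma=(i_1,\dots,i_m)$ in $M$, condition (P1) gives $g_s((r_\sigma v)(M))=g_s(v(M))-W_\sigma$, where
\begin{equation}\label{eq:W}
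W_\sigma=\sum_{l=1}^m\Big[f_{s-1}\big((r_{(i_1,\dots,i_{l-1})}v)(M\setminus i_l)\big)-f_{s-1}(o_{s-1})\Big]
\end{equation}
does not depend on $v(M)$. Thus $E_M^{f_s}(v)=\sum_\sigma\frac{(-1)^{|\sigma|}}{|\sigma|!}q_s(\zeta-W_\sigma)$ is a polynomial in $\zeta=g_s(v(M))$. The weights $(-1)^{|\sigma|}/|\sigma|!$ add up to zero. So the coefficient of $\zeta^{d_s-1}$ is a nonzero multiple, the same for all $M$, of
\begin{equation}\label{eq:mean}
\sum_{\sigma\text{ in }M}\frac{(-1)^{|\sigma|}}{|\sigma|!}W_\sigma=-\frac1s\sum_{j\in M}E_{M\setminus j}^{f_{s-1}}(v).
\end{equation}
To check (\ref{eq:mean}), fix $j\in M$ and a sequence $\rho$ of length $l$ in $M\setminus j$. The sequences that begin with $\rho j$ have total weight
\[
\sum_{m=l+1}^s\frac{(-1)^m}{m!}\,\frac{(s-l-1)!}{(s-m)!}=\frac{(s-l-1)!}{s!}(-1)^{l+1}\binom{s-1}{l}=-\frac1s\cdot\frac{(-1)^l}{l!}.
\]
The constants $f_{s-1}(o_{s-1})$ cancel because $M\setminus j\ne\emptyset$.

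If $d_s\ge2$, then (\ref{eq:mean}) vanishes by (\ref{eq:indep}). If $d_s=1$, then (\ref{eq:mean}) is a fixed nonzero multiple of $E_M^{f_s}(v)$. In both cases its sum over all $M$ of size $s$ is zero. Each coalition of size $s-1$ occurs $n-s+1$ times in that sum. This proves (\ref{eq:H}) for $s-1$ and completes the induction.
\end{proof}

\subsection{The bound on the degrees}
\begin{proposition}\label{prop:3}
Let $\mathbf c$ have a polynomial representation with threshold $k$, and take the zero baseline. Then $E_N^{\id}$ vanishes identically if and only if $D_n\le n-1$. Moreover, each $(r_\sigma v)(N)$ depends only on the worths of coalitions of size at least $k$.
\end{proposition}
\begin{proof}
Fix $v$ and an ordering $\pi$ of $N$. Let $B_S\subseteq S$ be the set of players who precede every player outside $S$. Thus $B_N=N$, and for $i\in B_S$ the set $B_{S\setminus i}$ consists of the predecessors of $i$. Define polynomials in $z=(z_1,\dots,z_n)$ by
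\begin{equation}\label{eq:F}
F_S(z)=f_k(v(S))\ \text{ if }s=k,\qquad F_S(z)=q_s\Big(g_s(v(S))-\sum_{i\in B_S}z_iF_{S\setminus i}(z)\Big)\ \text{ if }s>k.
\end{equation}
By induction on $s$, we have $\deg F_S\le D_s$ and
\[
F_S(\mathbf 1_A)=f_s\big((r_{\pi,A\cap B_S}v)(S)\big)\quad\text{for all }A\subseteq N,
\]
where $\mathbf 1_A$ is the indicator vector of $A$. Indeed, for $s=k$ the identity holds by (P2), and the induction step is (\ref{eq:W}). In particular $F_N(\mathbf 1_A)=(r_{\pi,A}v)(N)$, which proves the last assertion.

For any polynomial $F$, the sum $\sum_A(-1)^{n-|A|}F(\mathbf 1_A)$ equals the sum of the coefficients of the monomials that involve all $n$ variables. If $D_n\le n-1$, then $F_N$ has no such monomial. Hence $E_N^{\id}(v)=0$ by (\ref{eq:E}).

Now suppose that $D_n\ge n$, so that $k<n$. Let all coalitions of size $k$ have worth $x$, and all others worth $0$. As $x$ varies, $\xi=f_k(x)$ ranges over a nondegenerate interval. By symmetry, all orderings contribute equally to (\ref{eq:E}). By (\ref{eq:F}), $F_S$ is a polynomial in $(z,\xi)$ of degree at most $d_s\cdots d_{k+1}$ in $\xi$, where the empty product is $1$. The coefficient of this power of $\xi$ is $\kappa_sL_S(z)$, where $\kappa_s\neq0$ depends only on $s$, and
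\[
L_S=1\ \text{ if }s=k,\qquad L_S=\Big(\sum_{i\in B_S}z_iL_{S\setminus i}\Big)^{d_s}\ \text{ if }s>k.
\]
The coefficients of $L_N$ are nonnegative. It therefore suffices to find one monomial of $L_N$ that involves all variables, for then $E_N^{\id}(v)$ is a nonzero polynomial in $\xi$.

Consider the rooted tree of depth $n-k$ in which each node at depth $j<n-k$ has $d_{n-j}$ children. It has $D_n$ nodes besides the root. The terms in the expansion of $L_N$ correspond to the labellings of these nodes by players in which each label precedes, in $\pi$, the label of its parent, if the parent has one. The term is the product of the variables of the labels. Since $n-k\le n\le D_n$, the $n-k$ levels can be split into exactly $n$ nonempty blocks, each inside one level. Give the blocks distinct labels, with earlier players on deeper levels. This labelling uses every player, as required.
\end{proof}

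\begin{proof}[Proof of Theorem~\ref{them:1}]
Statements (1) and (2) are equivalent by Proposition~\ref{prop:1}. If (1) holds, a polynomial representation exists by Proposition~\ref{prop:2}. By Propositions~\ref{prop:1} and~\ref{prop:3}, any given representation has weight at most $n-1$ if and only if (1) holds. The assertion on $\Phi^{\mathbf c}$ follows from (\ref{eq:value}) and Proposition~\ref{prop:3}.
\end{proof}

\subsection{The converse to Young's theorem}
Nonlinear polynomials can occur only at sizes strictly between $k$ and $2k$. In particular, they disappear when $k=1$.

\begin{corollary}\label{cor:1}
\begin{enumerate}[(a)]
\item In a representation of weight at most $n-1$, we have $d_s(s-k)\le D_s\le s-1$ for all $s>k$. Hence $d_s=1$ for all $s\ge2k$.
\item Let $\mathbf c$ be a contribution system in which $c_2,\dots,c_n$ are strictly decreasing in $y$. Some value satisfies Eff and $\mathbf c$-M if and only if
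\[
c_s(x,y)\simeq f_s(x)-f_{s-1}(y)\quad(2\le s\le n)
\]
for some continuous strictly increasing functions $f_1,\dots,f_n$ that vanish at $0$, with $f_2,\dots,f_n$ onto and $f_n=\id$. In that case $\Phi^{\mathbf c}(v)$ is the Shapley value of the game $S\mapsto f_s(v(S))$, where $f_0=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The numbers $D_s$ increase by at least one at each step. So $1+D_{s-1}\ge s-k$ and $D_s\le D_n-(n-s)\le s-1$. For $s\ge2k$ we have $2(s-k)>s-1$.

(b) Suppose that such a value exists, and take a representation from Theorem~\ref{them:1}. By (P1), the functions $f_k,\dots,f_n$ are strictly increasing. If $k\ge2$, there are $x\ne x'$ and $y\neq y'$ with $c_k(x,y)=c_k(x',y')$, contrary to (P2). So $k=1$, and by (a) each $q_s$ is linear with positive slope. For $s=n,\dots,2$ in turn, multiply $g_s$ and $f_{s-1}$ by the slope of $q_s$, adjusting the polynomials accordingly. This makes $g_s=f_s$. Conversely, for indices of the stated form, the Shapley value of the rescaled game satisfies Eff, Sym and $\mathbf c$-M.
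\end{proof}

\subsection{The two-thirds threshold}
The Shapley value and the Equal Division rule differ in whether it is the null or the nullifying player who contributes nothing~\cite{brink2007}. We now allow either convention at each size, in any pattern.

\begin{definition}
An index $c$ is of \textit{null type} if $c(x,x)=0$ for all $x$, and of \textit{nullifying type} if $c(0,y)=0$ for all $y$. A contribution system is \textit{normalized} if each of its indices is of one of these two types.
\end{definition}

\begin{lemma}\label{lemma:2}
In a polynomial representation of a normalized system, $f_{s-1}=g_s$ for all $s>k$, and $c_k(x,y)$ determines $x$. The threshold $k$ is the largest size whose index is of nullifying type.
\end{lemma}
\begin{proof}
Let $s>k$. As $f_{s-1}$ is nonconstant, (P1) shows that $c_s$ is not of nullifying type. So it is of null type, and $g_s-f_{s-1}$ is constant, hence zero. Thus $f_k$ is injective; this also holds if $k=n$. By (P2), $c_k(x,y)$ determines $x$, so $c_k$ is not of null type.
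\end{proof}

Our next result keeps the egalitarian part of the $k$-SED value and asks what can replace its marginal contributions.

\begin{theorem}\label{them:2}
Let $1\le k<n$ and let $c$ be an index of null type. Put $c_s(x,y)=x$ for $s\le k$ and $c_s=c$ for $s>k$. Some value satisfies Eff and $\mathbf c$-M if and only if
\[
c(x,y)\simeq p^{-1}(x)-p^{-1}(y)
\]
for a strictly increasing polynomial $p(\zeta)=\sum_{r=1}^da_r\zeta^r$ of degree $d<n/(n-k)$. In that case
\begin{equation}\label{eq:poly}
\Phi_i^{\mathbf c}(v)=\sum_{r=1}^da_r\sum_{\substack{S_1,\dots,S_r\ni i\\ |S_1|,\dots,|S_r|\ge k}}\frac{\lambda_{S_1}(u)\cdots\lambda_{S_r}(u)}{|S_1\cap\dots\cap S_r|},
\end{equation}
where $u(S)=p^{-1}(v(S))$ for $s\ge k$ and $u(S)=0$ otherwise. If $k\le2n/3$, then necessarily $c\simeq x-y$ and $\Phi^{\mathbf c}=\SED$. If $k>2n/3$, the index $\sqrt[3]x-\sqrt[3]y$ is also possible, and its value is not linear.
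\end{theorem}
\begin{proof}
The system is normalized. If a value exists, Theorem~\ref{them:1} and Lemma~\ref{lemma:2} give a representation with threshold $k$ and $f_{n-1}=g_n=q_n^{-1}$. So $c$ has the stated form for the strictly increasing polynomial $p=q_n$.

Every index of this form, whatever the degree $d$ of $p$, yields a representation with $g_s=f_{s-1}=p^{-1}$ for all $s>k$, $q_n=p$, and $q_s=\id$ for $k<s<n$. Its weight is $d(n-k)$. The equivalence now follows from Theorem~\ref{them:1}.

If $d(n-k)<n$, any $d$ or fewer coalitions of size at least $k$ have a common member. The dividends of $u$ vanish below size $k$. Hence the payoffs in (\ref{eq:poly}) add up to $p\big(\sum_S\lambda_S(u)\big)=v(N)$. The formula is anonymous. It satisfies $\mathbf c$-M, because the contributions of $i$ in $v$ determine her marginal contributions in $u$. By uniqueness, it is $\Phi^{\mathbf c}$.

Finally, $d$ is odd, and $3(n-k)<n$ means $k>2n/3$. If $d=1$, then $\SED$ satisfies $\mathbf c$-M and so equals $\Phi^{\mathbf c}$. For $p(\zeta)=\zeta^3$, consider the game whose only nonzero worths are $v(N)=x$ and $v(N\setminus i)=y$. After the reset $r_i$ to the zero baseline, all players are symmetric. So $\Phi_i^{\mathbf c}(v)=(\sqrt[3]x-\sqrt[3]y)^3/n$, which is not linear.
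\end{proof}

\begin{remark}
The cubic value first appears for $n=4$ and $k=3$. It is continuous, anonymous and homogeneous of degree one, so none of these properties excludes it. The bound on $d$ says that $d$ is less than the Nakamura number~\cite{nakamura} of the simple game with quota $k$.
\end{remark}

\subsection{The monotonicity axiom}
\begin{theorem}\label{them:3}
A value on $G(N)$ satisfies Eff, Sym and $\mathbf c$-Mon for some normalized contribution system $\mathbf c$ if and only if it is the $k$-SED value for some $k\in\{1,\dots,n\}$.
\end{theorem}
\begin{proof}
By (\ref{eq:sed}), $\SED$ satisfies $\mathbf c$-Mon for the system with $c_s=x$ for $s\le k$ and $c_s=x-y$ for $s>k$.

Conversely, let $\Phi$ satisfy the axioms, and take a representation from Theorem~\ref{them:1}. Let $m$ be the largest size with $d_m\ge2$, and put $m=k$ if there is none. By Lemma~\ref{lemma:2} and downward induction, $g_s=f_{s-1}$ is a positive multiple of $\id$ for all $s>m$. Thus $c_s\simeq x-y$ for $s>m$. If $m=k$, then $\SED$ satisfies $\mathbf c$-M, because $c_k(x,y)$ determines $x$. Hence $\Phi=\SED$ by uniqueness.

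Suppose that $m>k$. Divide $f_m$ and $q_m$ by a positive constant so that $f_m=\id$, and call the resulting polynomial $q$. Then $g_m=f_{m-1}=q^{-1}$. By Corollary~\ref{cor:1}(a), this gives a representation of $(c_1,\dots,c_m)$ of weight at most $m-1$. By Theorem~\ref{them:1}, each coalition $M$ of size $m$ has an anonymous and efficient value $\Psi^M$ on $G(M)$, given by (\ref{eq:value}), that satisfies marginality for this system. We claim that
\begin{equation}\label{eq:split}
\Phi_i(v)=\binom nm^{-1}\sum_{M\ni i,\ |M|=m}\Psi_i^M(v|_M)+\sum_{S\ni i,\ s>m}\frac{v(S)-v(S\setminus i)}{s\binom ns}.
\end{equation}
Indeed, the right side is anonymous and satisfies $\mathbf c$-M. It is efficient by the observation after (\ref{eq:sed}), so uniqueness applies.

Fix $M$ of size $m$ and raise $v(M)$ alone. For $i\in M$, this raises one contribution of $i$ and leaves the others unchanged. In (\ref{eq:split}) it affects only the term $\Psi_i^M$. By $\mathbf c$-Mon, every $\Psi_i^M$ is nondecreasing in $v(M)$. By efficiency, none of them can increase by more than $v(M)$ does.

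Now take the game on $M$ with $v(M)=q(\zeta)$, $v(M\setminus i)=q(a)$ and all other worths zero. Its reset by $i$ to the zero baseline has worth $q(\zeta-a)$ on $M$ and zero elsewhere. Hence $\Psi_i^M(v)=q(\zeta-a)/m$. Differentiating at $\zeta=0$, we obtain $0\le q'(-a)\le m\,q'(0)$ for all real $a$. The polynomial $q'$ is therefore constant, which contradicts $d_m\ge2$.
\end{proof}

\subsubsection*{Logical independence of the axioms in Theorem~\ref{them:3}}
\noindent\textbf{Dropping Eff}: The zero value satisfies Sym and $\mathbf c$-Mon for every $\mathbf c$.\\
\noindent\textbf{Dropping Sym}: The vector of marginal contributions along a fixed ordering satisfies Eff and $\mathbf c$-Mon for Young's system.\\
\noindent\textbf{Weakening $\mathbf c$-Mon to $\mathbf c$-M}: For $n\ge4$, the cubic value of Theorem~\ref{them:2} with $k=n-1$ satisfies Eff, Sym and $\mathbf c$-M for a normalized system.\\
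\noindent\textbf{Dropping normalization}: The value $\frac12\Phi^{Sh}+\frac12\Phi^{ED}$ satisfies Eff, Sym and $\mathbf c$-Mon for $c_n=x-y/2$ and $c_s=x-y$, $1<s<n$.

\section{Comparison with existing solutions}\label{sec:5}
The closest earlier results each fix one measure of contribution. Young~\cite{young} treats $c_s=x-y$, and van den Brink~\cite{brink2007} treats $c_s=x$. The $k$-partial monotonicity of~\cite{cbks} corresponds to the system that switches from the latter to the former after size $k$. Here we read its two clauses as a joint hypothesis, with the clause on worths including size $k$. Theorem~\ref{them:3} shows that no other normalized system produces a further efficient, symmetric and monotone value.

Other extensions of Young's theorem drop symmetry~\cite{khmel}, restrict the domain~\cite{pinter}, or add linear statistics such as $v(N)$ to the hypothesis of the axiom~\cite{casajus14,yokote17}. Recent work on the trade-off between the Shapley value and Equal Division studies neutrality axioms~\cite{gms} and linear values with one parameter for each coalition size~\cite{feys}. To our knowledge, nonlinear measures of this general kind have not been classified before. Our results do not subsume the axioms of~\cite{casajus14,yokote17}, since we allow one number for each coalition of a player.

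It is easy to locate the linear values in our classification. An efficient, symmetric and linear value has the form
\[
\Phi_i(v)=\sum_{S\ni i}\frac{b_sv(S)-b_{s-1}v(S\setminus i)}{s\binom ns}
\]
with $b_0=0$ and $b_n=1$, see~\cite{ESLvalue}. It satisfies $\mathbf c$-M for some $\mathbf c$ if and only if there is a $k$ such that $b_s=0$ exactly for $s<k$. For sufficiency, take $c_s=x$ for $s\le k$ and $c_s=x-(b_{s-1}/b_s)y$ for $s>k$. For necessity, suppose that $b_s=0\ne b_{s-1}$. Changing $v(S\setminus i)$ and offsetting this in $v(S)$ then changes the payoff of $i$ but none of her contributions.

Thus every mixture of $k$-SED values, called an $\alpha$-SED value in~\cite{cbks}, comes from a contribution system. The solidarity values $Sol^p$ of~\cite{beal} with $1\le p\le n-2$ do not, since they have $b_p=1$ and $b_{p+1}=0$. They are marginalist in small coalitions and egalitarian in large ones. In~\cite{cbks} the two families are presented as dual to each other and are told apart by their social interpretation. Only one of the two directions of switching is compatible with paying players according to their own contributions in our sense.

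Two parts of the proof have relatives in other fields. The alternating sum (\ref{eq:E}) is a noncommutative analogue of the cubical test for budget balance of Groves mechanisms~\cite{walker}. For a single map and $f=\id$, condition (\ref{eq:orbit}) is a polynomial-like iterative equation, and its analysis through orbits is standard~\cite{draga}. Lemma~\ref{lemma:1} concerns a whole family of maps, which are not assumed to commute.

\section{Conclusion}\label{sec:6}
We asked how contributions can be measured if the worth of the grand coalition is to be divided according to them. For the indices of Definition~\ref{def:1} and the class of all games, the answer is complete. Efficiency alone imposes a threshold size, a difference form above it, and polynomial relations of bounded degree between the scales. For normalized systems, symmetry and monotonicity then leave only the $k$-SED values. Our proofs use both the full domain of games and the assumption that every change in $v(S\setminus i)$ can be offset. We do not know the corresponding classification on smaller domains, such as the superadditive games, or for indices that depend on the identity of the player.

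\end{document}
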